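# CONVEX GENERATORS, SHAPE-MEASURES, AND A SEVEN-POINT THEOREM IN THE PLANE

Claude

*Autonomous unpublished manuscript*

1. Introduction
2. Dissimilar polytopes with the same shape-measure
3. The recovery of size and of convexity
4. Finitely many points for each convex body
5. The angular harmonics of a random triangle
6. Linear relations among triple correlations
7. The seven-point theorem

**ABSTRACT**

The shape of $k$ independent uniform points in a convex body $K\subset\mathbb R^m$ has a law, its shape-measure, on the shape-space $\Sigma_m^k$. In 1984 D. G. Kendall asked whether this law determines $K$ up to similarity, and he singled out the case $k=m+1$. We prove that in the plane seven points always suffice: their shape-measure identifies the uniform law on $K$, up to similarity, among all atomless laws. No smoothness or general position is assumed. In every dimension $m\ge2$ we construct dissimilar convex polytopes whose shape-measures agree for all $k<m+2\lfloor m/2\rfloor$, so that the answer for $k=m+1$ is negative. We also show, for every $m\ge2$, that six points reveal whether a law is uniform on a convex body, and that each convex body is determined by finitely many points. When $m\ge3$ the number obtained may depend on the body.

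## 1. Introduction

Suppose that small clusters of points are drawn from a fixed region, and that each cluster reaches the observer with its position, orientation and size lost. We ask how large the clusters must be if the region is to be recoverable.

Throughout, $m\ge2$. A *motion* is an orientation-preserving isometry of $\mathbb R^m$, and a *similarity* is a motion combined with a dilatation. The *shape* of a labelled $k$-ad of points is its class modulo similarities. A *generator* is an atomless Borel probability measure $\mu$, and its *shape-measure* $\mu_*^k$ is the law of the shape of $k$ independent points drawn from it. Clearly $\mu_*^k$ determines $\mu_*^j$ for $2\le j\le k$. A *convex body* is a compact convex set $K$ with interior points. We write $|K|$ for its volume and $\lambda|K$ for the uniform law on it.

Questions (2) and (3) of Kendall [5, §4] concern the equation
$$\nu_*^k=(\lambda|K)_*^k. \tag{1}$$
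He asked whether it forces $\nu$ to be uniform on a convex body $L$, and whether $L$ must then be similar to $K$. He asked this both for general bodies and for polytopes.

The closest earlier work is that of Small [15, 16]. According to the account in [5], he showed that no fixed $k$ distinguishes all planar generators, that nine points identify the circular gaussian law, and that under technical side conditions four points reveal whether a planar generator is uniform on a convex set. The last result does not say which convex set. Kendall and Le [6] treated the direct problem of computing triangle shape-densities for convex polygons.

More is known when the observer retains size or orientation. The law of the distance between two points determines a polygon within suitable generic classes (Waksman [18], O'Hara [10]), but not in general (Mallows and Clark [8]). The law of their vector difference determines a planar convex body up to translation and reflection in a point (Averkov and Bianchi [2]). A finite planar set is determined up to motion by the congruence classes of its subsets of at most 18 points (Pebody, Radcliffe and Scott [12]).

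Our main result is Theorem 8: *for $m=2$ and $k\ge7$, equation (1) forces $\nu$ to be uniform on a body similar to $K$.* Theorem 1 shows that uniqueness fails at $k=m+1$ in every dimension, even for polytopes. Theorems 2 and 3 give the positive results which hold in all dimensions.

The difficulty in the main theorem comes from bodies with partial rotational symmetry, many of whose angular harmonics vanish. The shape-measure leaves an unknown phase attached to each surviving harmonic, and these phases have to be shown to come from one rotation. For rational-valued functions on a finite cyclic group, Grünbaum and Moore [3] overcame the corresponding difficulty by Galois conjugation; see also Pebody [11]. A convex body comes with neither a finite group nor a rational structure. We manufacture both in Sections 5 and 6, and adapt their idea in Section 7.

## 2. Dissimilar polytopes with the same shape-measure

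We decorate a symmetric polytope in two ways, a device used by Mallows and Clark [8] and by Thom [17]. The decorations come from two subsets of $\mathbb Z/12$ with equal triple correlations. Such pairs were found by Keleti and Kolountzakis [4].

Let $A=\{0,3,4,5,7,8\}\subset\mathbb Z/12$. Its runs have lengths $1,3,2$ in cyclic order, so no reflection preserves it. Its complement is $A+6$, so $f=2\cdot 1_A-1$ satisfies $f(i+6)=-f(i)$. A product of one or three translates of $f$ therefore sums to zero, and
$$8\sum_{h}\prod_{l=1}^3 1_A(h+i_l)=12+\sum_{l<l'}\sum_h f(h+i_l)f(h+i_{l'}).$$
The right side is unchanged when all the $i_l$ change sign. Hence *a set of at most three residues lies in equally many translates of $A$ and of $-A$.*

Put $r=\lfloor m/2\rfloor$. In each of $r$ mutually orthogonal planes through $0$, inscribe a regular dodecagon in the unit circle. Let $V$ consist of all their vertices, together with the two unit vectors $\pm e$ orthogonal to the planes if $m$ is odd. Let $B\subset V$ consist of a copy of $A$ in each dodecagon, together with $e$ if $m$ is odd. Then $V\setminus B=-B$.

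Let $G^+$ be the product of the $r$ dihedral groups, with the further factor $e\mapsto\pm e$ if $m$ is odd. Let $G$ be its subgroup of determinant $1$, and fix $\varrho\in G^+\setminus G$.

Since $B$ spans $\mathbb R^m$, only finitely many orthogonal maps $h$ satisfy $hB=\varrho B$. None of them is in $G$, because no element of $G^+\setminus G$ preserves $B$. We can therefore choose a unit vector $w$ such that $hw\notin V\cup Gw$ for each of them. The polytope $P=\operatorname{conv}(V\cup Gw)$ is then invariant under $G$, but under no such $h$.

For small $\varepsilon>0$ the caps $\{z\in P:\langle z,v\rangle>1-\varepsilon\}$, $v\in V$, are disjoint. Form $K$ by removing from $P$ the caps with $v\notin B$, and $L$ by removing those with $v\notin\varrho B$. Given $z_1,\dots,z_k\in P$, let $F$ be the set of those $v$ whose caps contain some $z_i$. Then
$$\sum_{g\in G}\Big(\prod_i1_{gK}(z_i)-\prod_i1_{gL}(z_i)\Big)=\sum_{g\in G^+}(\det g)\,1[F\subset gB]. \tag{2}$$
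The last sum is a product, with one factor for each plane and, if $m$ is odd, one for the line. A planar factor vanishes unless $F$ has at least four points in that plane. The linear factor vanishes unless $F$ meets the line. So (2) vanishes whenever $k<4r+(m-2r)=m+2r$. Taking $k=1$ gives $|K|=|L|$. For every $k<m+2r$ it follows that uniform $k$-ads in $K$ and in $L$ have the same law modulo motions.

If $K$ and $L$ were similar, even with reflections allowed, they would be isometric, since their volumes agree. Suppose this happened along a sequence $\varepsilon\to0$. A subsequence of the isometries would converge to a symmetry $h$ of $P$, and $h$ fixes $0$, the only point equidistant from the vertices. The facets of $K$ whose diameters tend to zero shrink to the points of $-B$, and those of $L$ shrink to the points of $-\varrho B$. Thus $hB=\varrho B$, which was excluded. We have proved

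**THEOREM 1.** *For every $m\ge2$ there are convex polytopes $K,L\subset\mathbb R^m$, not similar even if reflections are allowed, such that $(\lambda|K)_*^k=(\lambda|L)_*^k$ for $2\le k<m+2\lfloor m/2\rfloor$. In particular this holds for $k=m+1$.*

## 3. The recovery of size and of convexity

Assume (1) with $k\ge6$, and let $(X_i)$ and $(Y_i)$ be samples from $\lambda|K$ and $\nu$. We begin by splitting the sample into independent blocks, a method familiar from the characterisation of types [13, 16].

Put $\psi(t)=\mathbb E|X_1-X_2|^{it}$, and define $\psi_\nu$ likewise. The function $\psi$ is real-analytic, so its real zeros are isolated. The product $\psi(s)\psi(t)\psi(-s-t)$ is the expectation of a function of the shape of three pairs of points. It is therefore unchanged when $\psi$ is replaced by $\psi_\nu$. Taking $t=0$ gives $|\psi_\nu|=|\psi|$, and then $\phi=\psi_\nu/\psi$ satisfies $\phi(s+t)=\phi(s)\phi(t)$ wherever all three terms are defined.

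Thus $\phi(t)=e^{ict}$ on some interval $|t|<\delta$, and by dilating $\nu$ we make $c=0$. Now $\phi$ takes equal values at any two points of its domain less than $\delta$ apart. Hence $\psi_\nu=\psi$.

If $h$ is a bounded Borel function of the shape of the first $k-2$ points, then
$$\mathbb E\{h\,|X_1-X_2|^{it}\}\,\psi(-t)$$
is the expectation of a function of the shape of all $k$. Cancelling $\psi(-t)$, we find that the shape of the first $k-2$ points and the distance between the first two have the same joint law for both generators. So *samples of size $k-2$ have the same law modulo motions.*

Let $\eta_\varepsilon$ be a radial mollifier. The integral $\int(\nu*\eta_\varepsilon)^j$ is the expectation of a motion-invariant function of $j$ points. For $j=2,3$ it therefore tends to $|K|^{1-j}$ as $\varepsilon\to0$. It follows that $\nu$ has a density $f$ with $\int f^j=|K|^{1-j}$ for $j=1,2,3$. Consequently $\int f(f-|K|^{-1})^2=0$, and $\nu$ is uniform on a measurable set $L$ with $|L|=|K|$.

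For a set $M$ of finite positive measure we introduce the continuous *correlation functions*
$$C_M(z_1,\dots,z_j)=|M\cap(M-z_1)\cap\dots\cap(M-z_j)|.$$
The density of $(X_2-X_1,\dots,X_{j+1}-X_1)$ is $C_K/|K|^{j+1}$. Hence, with $dR$ the Haar probability on $\mathrm{SO}(m)$,
$$\int C_K(Rz_1,\dots,Rz_j)\,dR=\int C_L(Rz_1,\dots,Rz_j)\,dR\qquad(j\le k-3). \tag{3}$$

For $0<t<1$ the difference $C_M(z,z)-C_M(z,tz)$ is non-negative, and it vanishes when $M=K$. By (3) it vanishes when $M=L$. This says that $(1-t)Y_1+tY_2\in L$ almost surely. That random point has a continuous density, which is positive at $(1-t)y_1+ty_2$ whenever $y_1,y_2$ are density points of $L$. So $L$ contains almost all of a neighbourhood of $(1-t)y_1+ty_2$. The density points of $L$ therefore form a convex set, which is bounded because its volume is finite and positive. This gives

**THEOREM 2.** *Let $K\subset\mathbb R^m$ be a convex body, and let the generator $\nu$ satisfy (1) with $k\ge6$. After a dilatation, $\nu=\lambda|L$ for a convex body $L$ which has $|L|=|K|$ and satisfies (3).*

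## 4. Finitely many points for each convex body

Let $\mathcal M_K$ be the set of motions $g$ with $g(0)\in\operatorname{int}K$, carrying normalised Haar measure. For a unit vector $e$ put
$$\rho_K(g,e)=\max\{r:g(re)\in K\}.$$
This is the radial function of $g^{-1}K$, and it is continuous in $(g,e)$. The probability that $\rho_K(g,e_i)\ge r_i$ for all $i\le j$ is $|K|^{-1}$ times the left side of (3), with $z_i=r_ie_i$. Thus (3) says that any $j$ such radii have the same joint law for $K$ as for $L$. We shall find finitely many radii which, with positive probability, determine all the others.

Fix $g_0\in\mathcal M_K$ and choose $e_1,e_2,\dots$ independently and uniformly on the sphere. The points $y_i=g_0(\rho_K(g_0,e_i)e_i)$ are independent, with a common law equivalent to surface measure on $\partial K$. Almost surely they are dense in $\partial K$, and each has a unique outer normal $n(y_i)$. Let $\Gamma$ be the compact group of motions preserving $K$. We claim that almost surely there is a $d$ such that, for every motion $h$,
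$$hy_1,\dots,hy_d\in\partial K\quad\Longrightarrow\quad h\in\Gamma. \tag{4}$$

Suppose an infinitesimal motion $X$ satisfies $\langle X(y),n(y)\rangle=0$ almost everywhere on $\partial K$. Then the derivative of $1_K$ along $X$ is zero, so $X$ lies in the Lie algebra of $\Gamma$. Let $\mathfrak n$ be a complement to that algebra. Almost surely, finitely many of the linear forms $X\mapsto\langle X(y_i),n(y_i)\rangle$ have no common zero in $\mathfrak n\setminus\{0\}$. The gauge of $K$ about $g_0(0)$ is differentiable at each $y_i$. So for small non-zero $X\in\mathfrak n$, the motion $\exp X$ takes one of these finitely many points off $\partial K$.

The products $\gamma\exp X$, with $\gamma\in\Gamma$ and $X\in\mathfrak n$ small, cover an open neighbourhood of $\Gamma$, and (4) is proved there. The remaining $h$ with $hy_1\in\partial K$ form a compact set. None of them maps $\partial K$ into itself, so each, with a neighbourhood, is excluded by some $y_i$. Compactness now gives (4).

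By (4), any $g\in\mathcal M_K$ with the same first $d$ radii as $g_0$ has $g^{-1}K=g_0^{-1}K$. The set of $(g_0,e_1,\dots,e_d)$ for which this property fails is $\sigma$-compact, so Fubini's theorem applies. We can therefore fix a dense sequence $(e_i)$, an integer $d$, and a compact set $E\subset\mathcal M_K$ of positive measure, such that every $g_0\in E$ has the property.

Write $T_K(g)=(\rho_K(g,e_i))_{i\le d}$. For each $i$ there is a function $f_i$ on $T_K(E)$, with compact graph, such that
$$T_K(g)\in T_K(E)\quad\Longrightarrow\quad\rho_K(g,e_i)=f_i(T_K(g)).$$
This statement involves only $d+1$ radii. Suppose (3) holds with $j=d+1$. Then $T_L(g)\in T_K(E)$ with positive probability, and almost surely on that event $\rho_L(g,e_i)=f_i(T_L(g))$ for all $i$. For such a $g$, the body $g^{-1}L$ has the same radii as $g_0^{-1}K$, for some $g_0\in E$, in a dense set of directions. The two bodies coincide. Taking $k(K)=\max(6,d+4)$ and using Theorem 2, we obtain

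**THEOREM 3.** *For each convex body $K\subset\mathbb R^m$ there is an integer $k(K)$ such that any generator satisfying (1) with $k\ge k(K)$ is uniform on a body similar to $K$.*

The compactness argument gives no control over $k(K)$. The rest of the paper supplies that control in the plane, by a different method.

## 5. The angular harmonics of a random triangle

We identify the plane with $\mathbb C$, and write $\mathbb T$ for the unit circle, with Haar probability $d\omega$. In this section and in Section 7, $K$ and $L$ are convex bodies with
$$|K|=|L|,\qquad(\lambda|K)_*^7=(\lambda|L)_*^7. \tag{5}$$
Unless more arguments are shown, $C_K$ now means the *triple correlation* $C_K(x,y)$. The harmonics of a function on $\mathbb C^2$ are
$$C^{[n]}(x,y)=\int_{\mathbb T}C(\omega x,\omega y)\,\omega^n\,d\omega,$$
so that $C_{\omega K}^{[n]}=\omega^nC_K^{[n]}$. Put
$$Z=\{n\ne0:\ C_K^{[n]}\not\equiv0\}.$$

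Fix $n$, and for $\operatorname{Re}s>-2$ consider
$$I_K(s,\zeta)=\int_{\mathbb C}C_K(x,x\zeta)\,|x|^{s+2}(x/|x|)^n\,dx=2\pi\int_0^\infty C_K^{[n]}(r,r\zeta)\,r^{s+3}\,dr,$$
$$J_K(s,\zeta,\zeta')=\int_{\mathbb C}C_K(x,x\zeta,x\zeta')\,|x|^{s+4}(x/|x|)^n\,dx.$$
These are holomorphic in $s$ and continuous in $\zeta,\zeta'$. Because an indicator function equals its square,
$$J_K(s,\zeta,1)=I_K(s+2,\zeta). \tag{6}$$

Split seven points into a triad and a tetrad, and translate these to $(0,x_0,x_0\zeta_0)$ and $(0,x,x\zeta,x\zeta')$. The Jacobians of these coordinates are $|x_0|^2$ and $|x|^4$. All of $x/x_0,\zeta_0,\zeta,\zeta'$ are functions of the shape of the seven points. We integrate a unitary character of $x/x_0$ against their joint density, first ignoring $\zeta'$ and then retaining it. By (5), (6) and continuity, the products
$$\overline{I(s,\zeta_0)}\,I(s,\zeta),\qquad\overline{I(s,\zeta_0)}\,I(s+2,\zeta)\qquad(\operatorname{Re}s=0) \tag{7}$$
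are the same for $K$ and for $L$.

If $C_K^{[n]}\equiv0$, the first product shows that $C_L^{[n]}\equiv0$, and we put $u_n=1$. Otherwise choose $\zeta_0$ with $I_K(\cdot,\zeta_0)\not\equiv0$, and let $u(s)=I_L(s,\zeta_0)/I_K(s,\zeta_0)$. By (7) this meromorphic function has modulus one on the imaginary axis, and
$$I_L(s,\zeta)=u(s)I_K(s,\zeta),\qquad I_L(s+2,\zeta)=u(s)I_K(s+2,\zeta).$$
These identities hold first on that axis, and then throughout by continuation. Hence $u(s+2)=u(s)$.

Choose an imaginary $s_0$ with $I_K(s_0,\zeta_0)\ne0$, and put $u_n=u(s_0)$. For each $\zeta$, the continuous compactly supported function $(C_L^{[n]}-u_nC_K^{[n]})(r,r\zeta)$ has zero integral against $r^{s_0+3+2l}$ for $l=0,1,2,\dots$. By Weierstrass's theorem it vanishes. Thus
$$C_L^{[n]}=u_nC_K^{[n]},\qquad|u_n|=1, \tag{8}$$
and $u_0=1$ by positivity.

Let $S_K$ be the length measure of $K$, that is, the image on $\mathbb T$ of arc length on $\partial K$ under the outer normal. It determines $K$ up to translation. Write $\hat S_K(n)=\int\theta^n\,dS_K(\theta)$, and write $h_K$ for the support function.

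Aleksandrov's lemma [14, §7.5] states that, for continuous $f$, the area of $\{p:\langle p,\theta\rangle\le h_K(\theta)+\varepsilon f(\theta)\text{ for all }\theta\}$ has derivative $\int f\,dS_K$ at $\varepsilon=0$. With $\Delta=\operatorname{conv}\{0,x,y\}$ and $f=-h_\Delta$ this gives
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\{C_K(0,0)-C_K(\varepsilon x,\varepsilon y)\}=\int h_\Delta\,dS_K.$$
The quotient is bounded by $(|x|+|y|)\operatorname{diam}K$, so we may take harmonics. The $n$th harmonic of the right side is $\hat S_K(n)\int h_\Delta(\omega)\omega^{-n}d\omega$.

For $n\ne\pm1$ the last integral is non-zero for some triangle. Indeed $S_\Delta=h_\Delta''+h_\Delta$. So if the integral vanishes, the side lengths and normals of $\Delta$ satisfy $\sum\ell_i\theta_i^{-n}=0$ as well as $\sum\ell_i\theta_i^{\pm1}=0$. But $\det(\theta_i^{-n},\theta_i,\theta_i^{-1})$ is a non-zero trigonometric polynomial, and the triples of normals of triangles form an open set. For $n=\pm1$ every length measure has $\hat S(n)=0$. We conclude that
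$$\hat S_L(n)=u_n\hat S_K(n)\ \text{ for all }n,\qquad\hat S_K(n)=0\ \text{ for }n\notin Z\cup\{0\}. \tag{9}$$

We now extract from $C_K$ a function with integer values. On functions of two points $x=x_1+ix_2$ and $y=y_1+iy_2$, let
$$\Omega=\nabla_x\wedge\nabla_y=\partial_{x_1}\partial_{y_2}-\partial_{x_2}\partial_{y_1}.$$
This operator commutes with simultaneous rotations. It is injective on compactly supported distributions, as one sees by taking Fourier transforms.

Put $\epsilon_K(p,x)=\operatorname{sgn}\{n(p)\wedge n(p+x)\}$ if $p$ and $p+x$ are boundary points with unique normals, and $\epsilon_K(p,x)=0$ otherwise. The map $(p,p')\mapsto p'-p$ on $\partial K\times\partial K$ has Jacobian $|n(p)\wedge n(p')|$. The divergence theorem in each variable, followed by the area formula, therefore gives for smooth $F$
$$\int_{K\times K}\Omega F=\int_{\partial K\times\partial K}F(p,p')\;n(p)\wedge n(p')=\int_{\mathbb C}\sum_p\epsilon_K(p,x)F(p,p+x)\,dx. \tag{10}$$
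The area formula also gives $\int\sum_p|\epsilon_K(p,x)|\,dx<\infty$, so the sum is finite for almost every $x$.

Apply (10) to $F(p,p')=\Phi(p'-p,p''-p)$, where $\Phi$ is a test function, and integrate over $p''\in K$. Here $\nabla_p\wedge\nabla_{p'}$ acts on $\Phi$ as $(-\nabla_x-\nabla_y)\wedge\nabla_x=\Omega$. The result is
$$\Omega C_K=W_K,\qquad\text{where}\quad W_K(x,y)=\sum_p\epsilon_K(p,x)\,1_{K-p}(y). \tag{11}$$

The function $W_K$ is integrable and integer-valued. Its $y$-derivatives are finite measures, because $K$ has finite perimeter. So are its $x$-derivatives, because the symmetry of $C_K$ gives $W_K(x,y)=-W_K(y,x)$. Thus $W_K$ has bounded variation. Such a function has bounded variation on almost every coordinate line [1, §3.11], and we apply this locally in the coordinates $(x,y)=re^{i\vartheta}(1,\zeta)$.

For almost every $z\in\mathbb C^2$, therefore, $\omega\mapsto W_K(\omega z)$ agrees almost everywhere with a step function having finitely many integer jumps $q_\omega$. Integration by parts gives
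$$\sum q_\omega\omega^n=-2\pi in\,W_K^{[n]}(z).$$
The body $L$ gives integers $p_\omega$ in the same way. By (8), $W_L^{[n]}=u_nW_K^{[n]}$ almost everywhere. If $a\in Z$, the injectivity of $\Omega$ shows that $W_K^{[a]}\ne0$ on a set of positive measure.

Call a function $q(n)=\sum q_\omega\omega^n$ on $\mathbb Z$, with finitely many *bases* $\omega\in\mathbb T$, an *exponential sum*. Call it *rational* if every $q_\omega$ is rational. On choosing $z$ suitably we have

**THEOREM 4.** *Under (5) there are numbers $u_n\in\mathbb T$, with $u_0=1$, satisfying (8) and (9). For each $a\in Z$ there are rational exponential sums $p,q$ such that $q(a)\ne0$ and $p(n)=u_nq(n)$ for all $n$.*

We call a pair $(p,q)$ of exponential sums, with any complex coefficients, a *relation* if $p(n)=u_nq(n)$ on $Z\cup\{0\}$. Comparing harmonics, we see that every relation gives a finite identity
$$\sum p_\omega C_{\omega K}=\sum q_\omega C_{\omega L}. \tag{12}$$

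## 6. Linear relations among triple correlations

To exploit (12) we study an arbitrary identity
$$\sum_{j=1}^Jc_jC_{K_j}=0 \tag{13}$$
among planar convex bodies. Let $D$ be the set of $\theta\in\mathbb T$ for which each $K_j$ has a unique support point $\xi_j(\theta)$ in direction $\theta$, and also one in direction $-\theta$. Its complement is countable. We shall show that (13) forces exact cancellation among triangles of support points. For this purpose we may take the $c_j$ to be real.

We need a preliminary remark. *If $\sum b_i1_{M_i}=0$ almost everywhere, where the $M_i$ are finitely many translates of the $K_j$, then the measure*
$$\sum b_i\big(\delta_{\xi_{M_i}(\theta)}+\delta_{\xi_{M_i}(-\theta)}\big) \tag{14}$$
*is independent of $\theta\in D$.* By Green's theorem the oriented boundaries, weighted by the $b_i$, cancel as vector measures. At almost every point with respect to length, the boundaries through that point have a common normal line. The cancellation therefore persists if we keep only the points whose normal line lies between directions $\theta,\theta'\in D$ less than $\pi$ apart. Up to a null set, what remains of $\partial M_i$ is the arc from $\xi(\theta)$ to $\xi(\theta')$ and the arc from $\xi(-\theta)$ to $\xi(-\theta')$. Integrating exact differentials over these arcs proves the remark.

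By (11) and (13), for almost every $x$ we have $\sum_jc_j\sum_p\epsilon_{K_j}(p,x)1_{K_j-p}=0$ almost everywhere. Take a test function $\Phi$, integrate $y\mapsto\Phi(-y,x-y)$ against the corresponding measure (14), and then integrate over $x$. By (10) the outcome is $\int(H_\theta+H_{-\theta})\,\Omega\Phi$, where
$$H_\theta(z_1,z_2)=\sum_jc_j\,1_{K_j-\xi_j(\theta)}(z_1)\,1_{K_j-\xi_j(\theta)}(z_2).$$
Since $\Omega$ is injective, $H_\theta+H_{-\theta}$ is independent of $\theta\in D$ as an element of $L^1$.

Now $H_\theta$ vanishes unless $\langle z_1,\theta\rangle\le0$ and $\langle z_2,\theta\rangle\le0$. For almost every $(z_1,z_2)$, these two products have opposite signs for some $\theta$ in a fixed countable dense subset of $D$. So the common value of $H_\theta+H_{-\theta}$ is zero. Its two terms have essentially disjoint supports, and therefore $H_\theta=0$ almost everywhere for each $\theta\in D$.

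Fix $\theta_0\in D$, and write $H=H_{\theta_0}$ and $M_j=K_j-\xi_j(\theta_0)$. We next show that
$$H(y_1,y_2)=0\quad\text{whenever }y_1\ne y_2. \tag{15}$$
A body containing $y_1$ and $y_2$ lies to the left of the line joining them, or to its right, or else has the open segment between them in its interior. Let $c_l,c_r,c_0$ be the sums of the $c_j$ over these three classes. Choose points $y_1',y_2'$ of the open segment such that any $M_j$ omitting $y_i$ also omits $y_i'$. For $z_i$ near $y_i'$ and off the line, $H(z_1,z_2)$ equals $c_0+c_l$ if both points are on the left, $c_0+c_r$ if both are on the right, and $c_0$ otherwise. Each case occurs on an open set. Hence $c_l=c_r=c_0=0$, and (15) follows.

Support points can be read off linearly from indicator functions by the usual Euler-characteristic device (compare [9]). Given $y$ and $\theta\in D$, let $\Sigma$ be the closed segment perpendicular to $\theta$ with centre $y+\varepsilon\theta$ and length $\sqrt\varepsilon$. For small $\varepsilon$ and all $j$,
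$$1[\xi_{M_j}(\theta)=y]=1_{M_j}(y)-1[M_j\cap\Sigma\ne\emptyset].$$
The last term equals $\sum_{z\in\Sigma}\{g(z)-g(z+)\}$, where $g=1_{M_j}1_\Sigma$ and $g(z+)$ is a one-sided limit along the line of $\Sigma$. So the right side is a linear functional of the values of $1_{M_j}$ near $y$.

Apply such functionals to the two variables of $H$, near $y_1$ and near $y_2$. By (15), for $\theta_1,\theta_2\in D$ and $y_1\ne y_2$,
$$\sum\{c_j:\ \xi_{M_j}(\theta_1)=y_1,\ \xi_{M_j}(\theta_2)=y_2\}=0.$$
The same sum with $y_2=y_1$ is consequently equal to $\sum\{c_j:\xi_{M_j}(\theta_1)=y_1\}$. This does not depend on $\theta_2$, and the choice $\theta_2=-\theta_1$ shows it to be zero. Thus we have

**THEOREM 5.** *If (13) holds, then for all $\theta_0,\theta_1,\theta_2\in D$ and every function $\Phi:\mathbb C^2\to\mathbb C$,*
$$\sum_jc_j\,\Phi\big(\xi_j(\theta_1)-\xi_j(\theta_0),\ \xi_j(\theta_2)-\xi_j(\theta_0)\big)=0.$$

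The function $\Phi$ need not be measurable. As with Dehn's invariants, we may use discontinuous additive maps, and in particular field automorphisms of $\mathbb C$.

Let $s_K$ be the density, with respect to arc length on $\mathbb T$, of the absolutely continuous part of $S_K$. Let $S_{K,0}$ be the singular part. For $t>0$ let $S_{K,t}$ be arc length restricted to $\{s_K>t\}$. Then
$$S_K=S_{K,0}+\int_0^\infty S_{K,t}\,dt. \tag{16}$$

**THEOREM 6.** *Suppose that (13) holds. Fix $t\ge0$, and let $V\subset\mathbb C^J$ be spanned by the vectors $(\hat S_{K_j,t}(n))_j$, $n\in\mathbb Z$. For $v,w\in V$ and any field automorphisms $\sigma,\tau$ of $\mathbb C$,*
$$\sum_jc_j\,\sigma(v_j)\,\tau(w_j)^d=0\qquad(d=0,1,2). \tag{17}$$

To prove this we use the identity $d\xi_j(\theta)=i\theta\,dS_{K_j}(\theta)$.

First let $t=0$, and let $V'$ be spanned by the vectors $(\xi_j(\theta)-\xi_j(\theta_0))_j$, $\theta\in D$. This space does not depend on $\theta_0$. A linear form vanishing on $V'$ annihilates $(S_{K_j})_j$, and hence also its singular part, so $V\subset V'$. Theorem 5, with $\Phi(x,y)=\sigma(x)\tau(y)^d$, gives (17) whenever $v\in V'$ and $w=(\xi_j(\theta_2)-\xi_j(\theta_0))_j$. For $d\le1$ this suffices by linearity. For $d=2$ it suffices by polarisation, since a quadratic form which vanishes on all differences of a family of vectors vanishes on the span of those differences.

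Now let $t>0$. Each function $g=\xi_j-\xi_l$ has, almost everywhere, the angular derivative $i\theta(s_{K_j}-s_{K_l})$. That derivative is zero almost everywhere on each level set of $g$. By Fubini's theorem, for almost every $(\theta_0,\theta_1,\theta_2)$, two bodies giving the same argument of $\Phi$ in Theorem 5 have the same densities at all three directions.

Put $\chi_j(\theta)=1[s_{K_j}(\theta)>t]$. Theorem 5 now shows that $(c_j)$ annihilates the coordinatewise product of any one, two or three of $\chi(\theta_0),\chi(\theta_1),\chi(\theta_2)$, for almost every triple. Let $V'$ be spanned by those values of $\chi$ which occur on sets of positive measure. Then $(c_j)$ annihilates all products of one, two or three vectors of $V'$. This space contains $V$. It is stable under $\sigma$ and $\tau$, being spanned by vectors of zeros and ones. So (17) holds in this case too.

## 7. The seven-point theorem

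We first collect some arithmetic. The bases of finitely many exponential sums generate a group which is the product of a finite cyclic group and a free abelian group $F$. Call $N$ *admissible* for these sums if it is a positive even multiple of the order of the finite factor. Each of the sums can then be written as
$$g(v)=\sum_{f\in F}g_f(v)f^v,$$
with finitely many terms, where every $g_f$ has period $N$.

For $v$ prime to $N$, let $\sigma_v$ be an automorphism of $\mathbb C$ which raises the $N$th roots of unity to the power $v$. If $g$ is rational, the $g_f$ take values in $\mathbb Q(e^{2\pi i/N})$, and
$$g_f(v)=\sigma_v(g_f(1))\qquad(v\text{ prime to }N). \tag{18}$$

The Skolem–Mahler–Lech theorem [7] says that the zeros of a complex linear recurrence sequence form the union of a finite set and finitely many arithmetic progressions. The ratio of two distinct elements of $F$ is never a root of unity, so a Vandermonde determinant yields the following consequence.

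**(A)** *If $g$ has infinitely many zeros in a residue class modulo $N$, then every $g_f$ vanishes on that class.*

We also need a consequence of the Chinese remainder theorem. Given an integer $w$, put $d=1$ if $w$ is even and $d=2$ if $w$ is odd.

**(B)** *For every even $M$ there are units $v_1,v_2$ modulo $M$ with $v_1+dv_2\equiv w$. For any multiple $N$ of $M$, every such pair has representatives which are prime to $N$, are arbitrarily large in absolute value, and satisfy $v_1+dv_2=w$.*

Indeed, at the prime $2$ it is enough to take $v_2$ odd, and at each odd prime at most two residues of $v_2$ are forbidden.

We return to the bodies in (5), and fix $a\ne0$ with $\hat S_K(a)\ne0$. By (9), $a\in Z$. Take $p,q$ from Theorem 4, and put
$$P(v)=p(av),\qquad Q(v)=q(av),\qquad U(v)=u_{av}.$$
Then $P$ and $Q$ are rational exponential sums, $P=UQ$, and $Q(1)\ne0$. By (18) and (A), $Q$ has only finitely many zeros prime to an admissible modulus.

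By (16) we can fix $t\ge0$ with $\hat S_{K,t}(a)\ne0$. We claim that *for every $N$, $\hat S_{K,t}(av)\ne0$ for infinitely many $v\equiv1\pmod N$.* The part of $S_{K,t}$ whose coefficients are indexed by $a+aN\mathbb Z$ is a finite linear combination of rotates of $S_{K,t}$. It is therefore singular, or else has a density taking finitely many values. In neither case can it be a non-constant trigonometric polynomial, and the claim follows.

Theorem 6, with $d=0$, applied to (12) gives
$$p(n)\hat S_{K,t}(n)=q(n)\hat S_{L,t}(n). \tag{19}$$

Now let $(p',q')$ be any relation, and put $P'(v)=p'(av)$ and $Q'(v)=q'(av)$. Let $N$ be admissible for $P,Q,P',Q'$. We apply Theorem 6 to the identity (12) belonging to $(p',q')$. Its bodies are the $\omega K$, with coefficients $p'_\omega$, and the $\omega L$, with coefficients $-q'_\omega$.

Let $e(v)$ be the vector with entry $\omega^{av}Q(v)$ at $\omega K$ and entry $\omega^{av}P(v)$ at $\omega L$. These entries are rational exponential sums, and we take $N$ to be admissible for them also. Since $\hat S_{\omega K,t}(n)=\omega^n\hat S_{K,t}(n)$, equation (19) shows that $e(v)\in V$ whenever $\hat S_{K,t}(av)\ne0$. This happens for infinitely many $v\equiv1\pmod N$. Applying (A) to each linear form vanishing on $V$, we find that every $e_f(1)$ lies in $V$. By (18), $e(v)\in\sigma_v(V)$ for every $v$ prime to $N$.

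We may therefore insert $e(v_1)$ and $e(v_2)$ in (17). After division by $Q(v_1)Q(v_2)^d$ we obtain the basic identity
$$P'(v_1+dv_2)=U(v_1)\,U(v_2)^d\,Q'(v_1+dv_2)\qquad(d=1,2). \tag{20}$$
It holds for all $v_1,v_2$ which are prime to $N$ and sufficiently large in absolute value. We draw three conclusions from it.

*First, every infinite arithmetic progression in $a\mathbb Z$ meets $Z$.* Here progressions are taken to be two-sided. If one of them missed $Z$, it would contain another missing $Z\cup\{0\}$. The indicator of that progression is an exponential sum $p'$, and $(p',0)$ would be a relation. But (20) and (B) would then make $p'$ vanish on all of $a\mathbb Z$.

*Secondly, $U$ is geometric along a progression.* Choose an even $w$ with $aw\in Z$, and use Theorem 4 to choose a relation with $Q'(w)\ne0$. By (A), $Q'$ has only finitely many zeros congruent to $w$ modulo $N$. So for large positive $v_1,v_2$, prime to $N$ and with $v_1+v_2\equiv w$, identity (20) gives
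$$U(v_1+N)U(v_2)=U(v_1)U(v_2+N).$$
Holding $v_2$ fixed, we see that $U(v)=\beta'\gamma^v$ for all large $v$ in some class prime to $N$, where $\beta',\gamma\in\mathbb T$.

Let $M$ be a multiple of this $N$ which is admissible for the rational sums $P$, $Q$ and $\tilde Q(v)=\gamma^vQ(v)$. From now on $\sigma_v$ refers to the modulus $M$. The sum $P-\beta'\tilde Q$ has infinitely many zeros in some class $v_0$ prime to $M$. By (A), $P_f(v_0)=\beta'\tilde Q_f(v_0)$ for every $f$. Some $\tilde Q_f(v_0)$ is non-zero, so $\beta'\in\mathbb Q(e^{2\pi i/M})$. Put $\beta=\sigma_{v_0}^{-1}(\beta')$ and $\kappa(v)=\sigma_v(\beta)$. Conjugating, we get
$$U(v)=\kappa(v)\gamma^v\qquad\text{whenever $v$ is prime to $M$ and }Q(v)\ne0.$$
In particular $U(1)=\beta\gamma$ and $|\kappa|=1$. Also $\kappa(-v)=\overline{\kappa(v)}$.

For any $w$ with $aw\in Z$ we may use (20) and (B) with a relation having $Q'(w)\ne0$, and with a multiple of $M$ as modulus. This gives
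$$U(w)=\gamma^w\kappa(v_1)\kappa(v_2)^d\quad\text{for all units with }v_1+dv_2\equiv w\pmod M. \tag{21}$$
By our first conclusion every class modulo $M$ contains such a $w$. Thus $\kappa(v_1)\kappa(v_2)^d$ depends only on the class of $v_1+dv_2$ modulo $M$.

*Thirdly, $\beta$ is a root of unity.* Write $M=2^bM_0$ with $M_0$ odd. Suppose that $\{\kappa(v_1)\kappa(v_2)^d\}^h$ depends only on $v_1+dv_2$ modulo $M'$, where $2M_0\mid M'\mid M$. Its value on the class $M'/2$ is then $\pm1$, since that class is its own negative.

If $4\mid M'$ and $v$ is a unit, then $v+M'/2$ is a unit too. The representation $M'/2=(v+M'/2)+(-v)$ gives $\kappa(v+M'/2)^h=\pm\kappa(v)^h$. So the supposition also holds with $(h,M')$ replaced by $(2h,M'/2)$.

Starting from $(1,M)$, we arrive in this way at $M'=2M_0$ and $h=2^{b-1}$. Now $M'/2$ is odd, so by (B) it has the form $v_1+2v_2$. Hence
$$\sigma_{v_1}(\beta^h)=\pm\sigma_{v_2}(\beta^h)^{-2}.$$
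An automorphism of $\mathbb Q(e^{2\pi i/M})$ thus takes $\beta^h$ to $\pm\beta^{-2h}$. If its order is $l$, iteration gives $\beta^h=\pm\beta^{(-2)^lh}$, and so $\beta$ is a root of unity.

As $M$ is even, every root of unity in that field is an $M$th root of unity. Therefore $\kappa(v)=\beta^v$, and (21) becomes $U(w)=(\beta\gamma)^w=U(1)^w$. We have established

**THEOREM 7.** *Assume (5), and let $a\ne0$ satisfy $\hat S_K(a)\ne0$. Then every two-sided infinite arithmetic progression in $a\mathbb Z$ meets $Z$, and $u_{aw}=u_a^w$ whenever $aw\in Z$.*

It remains to fit different values of $a$ together. Let $\mathcal S=\{a\ne0:\hat S_K(a)\ne0\}$, and let $a,a'\in\mathcal S$ have least common multiple $l$. Put $\eta=u_a^{l/a}u_{a'}^{-l/a'}$. By Theorem 7, $\eta^j=1$ whenever $lj\in Z$. If $\eta\ne1$, all such $j$ would be multiples of some integer $r>1$. The progression $l(1+r\mathbb Z)$ would then miss $Z$, contrary to the same theorem. Hence
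$$u_a^{l/a}=u_{a'}^{l/a'}. \tag{22}$$

The integer linear dependencies among finitely many non-zero integers are generated by the two-term dependencies $(l/a)a=(l/a')a'$. To check this, localise at a prime and eliminate all the integers in favour of one with least valuation. By (22), therefore, $a\mapsto u_a$ extends from $\mathcal S$ to a character of the subgroup which $\mathcal S$ generates, and so to a character $n\mapsto\omega^n$ of $\mathbb Z$.

Now (9) and $u_0=1$ give $\hat S_L(n)=\omega^n\hat S_K(n)$ for every $n$. Thus $S_L=S_{\omega K}$, and $L$ is a translate of $\omega K$. Theorem 2 reduces an arbitrary competing generator to the situation (5), and so we have our main result.

**THEOREM 8.** *Let $K$ be any convex body in the plane, and let $k\ge7$. An atomless probability measure $\nu$ satisfies $\nu_*^k=(\lambda|K)_*^k$ if and only if it is the uniform law on an image of $K$ under translation, rotation and dilatation. In particular, if $K$ is a polygon, then $\nu$ is uniform on a similar polygon.*

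Two questions are left open. By Theorems 1 and 8, the least $k$ which serves for all planar convex bodies is one of $4,5,6,7$, and we have not decided which. For $m\ge3$ we have not shown that the number $k(K)$ of Theorem 3 can be bounded in terms of $m$ alone. By Theorem 1, any such bound is at least $2m$ for even $m$, and at least $2m-1$ for odd $m$.
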